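\documentclass[onecolumn,aps]{revtex4}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\TrS}{\operatorname{Tr}_{\rm S}}
\newcommand{\TrR}{\operatorname{Tr}_{\rm R}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\T}{{\rm T}}
\newcommand{\TS}{{{\rm T}_{\rm S}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bR}{\mathbb{R}}

\begin{document}

\title{An exactly unbiased AIC for the selection of seemingly unrelated regressions models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The corrected Akaike information criterion (AICc) for seemingly unrelated regressions retains a bias of order $1/N$ in samples of size $N$. A correction is constructed that removes the bias completely. It exists for every correctly specified or overspecified model, at every sample size for which the expected Kullback-Leibler information is finite. The correction is expanded to arbitrary order, uniformly in the design and the covariance matrix and for a growing number of covariates, and its standard deviation is minimal up to a term of higher order. The lower bound on which AICc rests is also replaced by a sharp one.
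\end{abstract}

\maketitle

\section{Introduction}

Fitted models are often ranked by an estimate of their expected Kullback-Leibler information. Akaike's information criterion (AIC) is such an estimate, and its bias disappears in large samples \cite{akaike73}. For normal linear regression, the bias can be removed at a finite sample size by changing the penalty. This gives the corrected AIC (AICc) of Sugiura \cite{sugiura78} and Hurvich and Tsai \cite{hurvich89}, which Bedrick and Tsai \cite{bedrick94} carried over to several responses with common covariates. Later work has dealt with the optimality of AICc \cite{davies06}, its inadmissibility as an estimator of the realized loss \cite{matsuda22}, underspecified regressions \cite{fujikoshi97,wakaki25} and growth curve models \cite{satoh97}.

Less is known for seemingly unrelated regressions \cite{zellner62}, where each response has its own covariates. The closest result is that of van Velsen \cite{velsen09}, who found that the bias of AIC is $-N^{-1}\beta(\Sigma_0)+o(N^{-1})$, with $N$ the sample size and $\Sigma_0$ the unknown covariance matrix. Replacing $\beta(\Sigma_0)$ by a lower bound $\beta^*$ led to an AICc for these models. Unless all responses share the same covariates, its bias is still of order $N^{-1}$. We know of no later improvement. An exact correction faces two obstacles. The bias depends on $\Sigma_0$, so it has to be estimated. Moreover, the likelihood can have several modes \cite{drton04}, so the maximum likelihood estimator need not be continuous in the data, and Stein's unbiased risk estimate \cite{stein81} does not apply directly.

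Our aim is a criterion for these models whose bias is exactly zero. We call it AICe. Obtaining unbiased estimators by inverting a Laplace transform is a classical idea \cite{washio56,olkin58}. We combine it with the Paley-Wiener theorem for cones \cite{stein71} and with a rescaling of the residuals, after which no derivative of the fitted model is needed. To expand the correction, we iterate the Wishart identity of Stein and Haff \cite{haff79}. Iterated bias reduction for smooth functions of a covariance matrix was developed, by other means, by Koltchinskii \cite{koltchinskii17}.

Section \ref{main} contains the results. With $p$ responses and $M_c$ distinct covariates in the candidate model, AICe exists if $N\ge M_c+p+2$, and below this size there is no finite quantity to estimate. With $M$ covariates in all, an expansion in rational functions approximates the correction to within $O(M^{J+1}N^{-J})$, for any given $J$. In the same section, $\beta^*$ is raised to the largest bound that is valid for given numbers of covariates per response. Section \ref{example} compares the criteria in an example and Sec.\ \ref{discussion} states the limits of the results. The three theorems are proved in Appendices \ref{AppA}, \ref{AppB} and \ref{AppC}.

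\section{AIC and AIC{\lowercase{e}}}
\label{main}

The candidate model is
\begin{equation}
Y=ZB+\mathcal{E},
\label{model}
\end{equation}
where $Y$ is $N\times p$, the known $N\times M$ matrix $Z$ has rank $M$, and the rows of $\mathcal{E}$ are independent $N_p(0,\Sigma)$ with $\Sigma$ positive definite. Non-empty sets $\cJ_1,\ldots,\cJ_p$ impose the restrictions $B_{ij}=0$ for $i\notin\cJ_j$. We put
\[
k_j=|\cJ_j|,\qquad K=k_1+\cdots+k_p,\qquad M_c=|\cJ_1\cup\cdots\cup\cJ_p|.
\]
The data follow Eq.\ (\ref{model}) with parameters $B_0$ and $\Sigma_0$, and $E_0$ is the corresponding expectation. Except where the contrary is stated, $B_0$ obeys the restrictions. This is the assumption of correct specification or overspecification made in Refs.\ \cite{bedrick94,velsen09}.

Let $\mathcal{L}$ be the log-likelihood and $(\hat B,\hat\Sigma)$ its global maximizer. The Kullback-Leibler information and AIC are
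\begin{align}
\Delta(B,\Sigma)&=Np\ln2\pi+N\ln\Det\Sigma+\Tr\{N\Sigma_0+(B-B_0)^\T Z^\T Z(B-B_0)\}\Sigma^{-1},\\
{\rm AIC}&=-2\mathcal{L}(\hat B,\hat\Sigma)+2K+p(p+1).
\end{align}
The bias of a criterion IC is $\mathcal{B}_{\rm IC}=E_0({\rm IC})-E_0\{\Delta(\hat B,\hat\Sigma)\}$.

To recall the result of Ref.\ \cite{velsen09}, let $\Omega$ be positive definite and let $\cA$ be the orthogonal projector of $\bR^{N\times p}$ onto the space of matrices $ZB\Omega^{-1/2}$, with $B$ restricted as above. With indices $i,j$ for responses and $a,b$ for subjects, the partial traces and the partial transpose are $(\TrS\cA)_{ij}=\sum_a\cA_{ia,ja}$, $(\TrR\cA)_{ab}=\sum_i\cA_{ia,ib}$ and $(\cA^\TS)_{ia,jb}=\cA_{ib,ja}$. Define
\begin{align}
\beta(\Omega)&=6K(p+1)+p(p+1)^2+2\Tr(\TrS\cA)^2-3\Tr\cA\cA^\TS-3\Tr(\TrR\cA)^2,
\label{beta}\\
\beta^*&=3K(p+1)+p(p+1)^2+2K^2/p.
\end{align}
For fixed $p$ and $M$, Ref.\ \cite{velsen09} gives $\mathcal{B}_{\rm AIC}=-N^{-1}\beta(\Sigma_0)+o(N^{-1})$ and $\beta(\Omega)\ge\beta^*$, and sets ${\rm AICc}={\rm AIC}+\beta^*/N$. Our main result replaces this partial, asymptotic correction by an exact one.

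\begin{theorem}
\label{exact}
(a) Let $N\ge M_c+p+2$. Then $(\hat B,\hat\Sigma)$ exists and is unique almost surely, and $E_0\{\Delta(\hat B,\hat\Sigma)\}$ is finite. There is an integrable statistic $\hat c$, depending only on $Y$, $Z$ and the sets $\cJ_j$, such that
\begin{equation}
{\rm AICe}={\rm AIC}+\hat c\qquad\mbox{satisfies}\qquad\mathcal{B}_{\rm AICe}=0
\label{unbiased}
\end{equation}
for all $\Sigma_0$ and all $B_0$ obeying the restrictions.

(b) Let $N\le M_c+p+1$. Then either the likelihood is almost surely unbounded or $E_0\{\Delta(\hat B,\hat\Sigma)\}=\infty$.
\end{theorem}

A formula for $\hat c$ is given in Eq.\ (\ref{chat}). It consists of a constant and a Fourier integral of dimension $p(p+1)/2$. When all $\cJ_j$ coincide, the integral is absent and AICe is the criterion of Ref.\ \cite{bedrick94}.

Unbiasedness would be of little use if $\hat c$ were very noisy, or if it took wild values for underspecified candidates. The next theorem shows that $\hat c$ can be chosen so that neither happens. Let $W=Y^\T\{I-Z(Z^\T Z)^{-1}Z^\T\}Y$, and let $\sd$ denote the standard deviation under $E_0$. The constants $C$ depend on $p$ and $J$ only. In particular, they do not depend on $Z$, $B_0$ or $\Sigma_0$.

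\begin{theorem}
\label{expansion}
Let $J\ge2$ be an integer, $N\ge2M$ and $N-M\ge p+4J+8$. There are rational functions $\beta_1=\beta,\beta_2,\ldots,\beta_{J-1}$ of a positive definite matrix, determined by $Z$ and the sets $\cJ_j$ and bounded by $|\beta_i|\le CM^{i+1}$, and a statistic $\hat c$ satisfying Eq.\ (\ref{unbiased}), with the following properties.

(a) For all $\Sigma_0$ and all $B_0$, including those that violate the restrictions,
\begin{equation}
\Big[E_0\Big\{\hat c-\sum_{i=1}^{J-1}N^{-i}\beta_i(W)\Big\}^2\Big]^{1/2}\le C\,\frac{M^{J+1}}{N^J}.
\label{L2}
\end{equation}

(b) If $B_0$ obeys the restrictions and $\tilde c$ is any other statistic satisfying Eq.\ (\ref{unbiased}), then
\begin{equation}
\sd(\hat c)\le C\,\frac{M^2}{N^{3/2}}+C\,\frac{M^3}{N^2},\qquad
\sd(\hat c)\le\sd(\tilde c)+C\,\frac{M^3}{N^2}.
\label{sd}
\end{equation}
In this case we also have
\begin{equation}
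\big|\mathcal{B}_{\rm AIC}+N^{-1}\beta(\Sigma_0)\big|\le C\,\frac{M^3}{N^2}.
\label{uniform}
\end{equation}
\end{theorem}

The $\beta_i$ come from a finite recursion, given in Appendix \ref{AppB}. By Eqs.\ (\ref{unbiased}) and (\ref{L2}), the truncated criterion
\begin{equation}
{\rm AIC}_J={\rm AIC}+\sum_{i=1}^{J-1}N^{-i}\beta_i(W),
\label{truncated}
\end{equation}
which involves no integral, has absolute bias at most $CM^{J+1}N^{-J}$. For $M=O(N^\alpha)$ with $\alpha<1$, this tends to zero once $J>\alpha/(1-\alpha)$. Equation (\ref{uniform}) is the expansion of Ref.\ \cite{velsen09} with a uniform remainder.

If a correction that does not depend on $Y$ is preferred, $\beta^*$ can be improved. We call the model nested if the sets $\cJ_j$ are totally ordered by inclusion.

\begin{theorem}
\label{sharp}
For every positive definite $\Omega$,
\begin{equation}
\beta(\Omega)\ge\beta^*+2\sum_{j=1}^p(k_j-K/p)^2+3\sum_{i<j}|k_i-k_j|.
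\label{ineq}
\end{equation}
Equality holds for every $\Omega$ if the model is nested, and for no $\Omega$ otherwise.
\end{theorem}

\section{An example}
\label{example}

Take two responses with $k$ covariates each, the two groups of covariates being orthogonal, so that $M=K=2k$. Let $\rho$ be the correlation of the errors. If $a_1,a_2$ are the normalized columns of $\Sigma_0^{-1/2}$ and $P_1,P_2$ project onto the spans of the two groups, then $\cA=\sum_ja_ja_j^\T\otimes P_j$ and $a_1^\T a_2=-\rho$. The three traces in Eq.\ (\ref{beta}) are $2k^2(1+\rho^2)$, $2k$ and $2k$. Hence $\beta(\Sigma_0)=4k^2(1+\rho^2)+24k+18$, and Eq.\ (\ref{uniform}) gives
\begin{equation}
\mathcal{B}_{\rm AICc}=-\frac{4k^2\rho^2+6k}{N}+O\Big(\frac{k^3}{N^2}\Big).
\end{equation}
Since $\rho^2$ ranges over $[0,1)$, every correction that does not depend on $Y$ has a worst-case absolute bias of at least $2k^2/N-O(k^3/N^2)$.

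For instance, let $k$ be of order $N^{3/5}$ and fix $\rho\ne0$. The bias of AICc then diverges as $N^{1/5}$, whereas that of ${\rm AIC}_2$ is $O(N^{-1/5})$. The bias of AICe is zero, and the correction of Theorem \ref{expansion} has standard deviation $O(N^{-1/5})$.

\section{Discussion}
\label{discussion}

Exact unbiasedness, familiar from regressions with common covariates, holds for arbitrary seemingly unrelated regressions under the weakest possible condition on the sample size. No assumption on the number of modes of the likelihood is involved. As with AICc in linear regression, unbiasedness is asserted only for candidates that contain the data-generating model. For the other candidates, Eq.\ (\ref{L2}) controls the size of the correction but says nothing about the bias. For sample sizes covered by Theorem \ref{exact} but not by Theorem \ref{expansion}, we prove integrability of $\hat c$ and make no claim about its variance. The numerical evaluation of the Fourier integral, and the frequency with which AICe selects the correct model, have not been studied here.

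\appendix

\section{Construction of AIC{\lowercase{e}}}
\label{AppA}

This Appendix proves Theorem \ref{exact}. We write $E$ and $\Sigma$ for $E_0$ and $\Sigma_0$. The Frobenius norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The pairing $\langle x,y\rangle=\Tr x^\T y$ is extended bilinearly to complex matrices. The real symmetric $p\times p$ matrices form the Euclidean space $\bS$, of dimension $\nu=p(p+1)/2$, and $\bP$ is the cone of positive definite ones. For a $p\times p$ matrix $\Theta$, the bold symbol $\bm\Theta$ is the operator $x\mapsto x\Theta$.

\subsection{Canonical form}
\label{A1}

Select $m$ columns of $Z$ that include all those used by the candidate. We shall take $m=M_c$ for Theorem \ref{exact} and $m=M$ for Theorem \ref{expansion}. Rotate $\bR^N$ so that these columns span the first $m$ coordinates, and put $n=N-m$. Let $Y_1$ and $\epsilon$ be the first $m$ rows of $Y$ and $\mathcal{E}$, and let $Y_2$ be the last $n$ rows of $Y$. Then $W=Y_2^\T Y_2$ is Wishart with $n$ degrees of freedom and scale $\Sigma$, independently of $\epsilon$.

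Let $L_j\subseteq\bR^m$ be the span of the covariates in $\cJ_j$, and let $L$ be the space of $m\times p$ matrices whose $j$-th column lies in $L_j$ for every $j$. Let $z$ be the orthogonal projection of $Y_1$ onto $L^\perp$, a space of dimension $d=mp-K$. Since $Y_1-\epsilon\in L$, the observable $z$ is also the projection of $\epsilon$. In Secs.\ \ref{A1}--\ref{A3} and in Appendix \ref{AppB}, $L$ may be any subspace of $\bR^{m\times p}$ of dimension $K$.

For $W\in\bP$, the maximum likelihood residual $r$ of $Y_1$ minimizes $\Det(W+r^\T r)$ over $z+L$. The minimum is attained, because the determinant tends to infinity with $|r|$. At a minimizer,
\begin{equation}
S=N\hat\Sigma=W+r^\T r,\qquad rS^{-1}\in L^\perp.
\label{score}
\end{equation}
For fixed $z$, the function $W\mapsto\min_r\ln\Det(W+r^\T r)$ is concave and hence differentiable almost everywhere. Where it is differentiable, its gradient equals $S^{-1}$ for every minimizer, and $S$ determines $r$ by Eq.\ (\ref{score}). Thus, for each $z$, the fit is unique for almost every $W$. The gradient provides a jointly Borel version of $S(z,W)$.

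The error of the fitted mean is $\epsilon-r\in L$. By Eq.\ (\ref{score}),
\[
\Tr S^{-1}(\epsilon-r)^\T(\epsilon-r)=\Tr S^{-1}(\epsilon^\T\epsilon-r^\T r)=\Tr S^{-1}(\epsilon^\T\epsilon+W)-p.
\]
The penalty to be estimated is therefore
\begin{equation}
\omega=E\{\Delta(\hat B,\hat\Sigma)+2\mathcal{L}(\hat B,\hat\Sigma)\}=N\,E\Tr S^{-1}H-2Np,\qquad H=N\Sigma+\epsilon^\T\epsilon+W.
\label{omega}
\end{equation}
For $n\ge p$, the bounds $\Det W\le\Det S\le\Det(W+\epsilon^\T\epsilon)$ show that $\mathcal{L}(\hat B,\hat\Sigma)$ is integrable. For $n\ge p+2$, $\omega$ is finite, because $S^{-1}\preceq W^{-1}$ and $E(W^{-1})=\Sigma^{-1}/(n-p-1)$. The last formula also gives
\begin{equation}
N\,E\Tr W^{-1}H-2Np=\frac{Np(2m+p+1)}{n-p-1}.
\label{full}
\end{equation}

Let the columns of $X$ be a basis of $L$. For $\Theta\in\bP$ put
\begin{equation}
G_\Theta=X(X^\T\bm\Theta X)^{-1}X^\T,\qquad u_\Theta(z)=z-G_\Theta\bm\Theta z,\qquad q_\Theta(z)=\langle u_\Theta(z),u_\Theta(z)\Theta\rangle.
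\label{Guq}
\end{equation}
Then $q_\Theta(z)$ is the minimum of $|x\Theta^{1/2}|^2$ over $x\in z+L$, and $u_\Theta(z)$ is the minimizer. For $\Theta=\Sigma^{-1}$, completing the square shows that $z$ has a density proportional to $e^{-q_\Theta(z)/2}$ on $L^\perp$ and that, given $z$, $\epsilon$ is normal with mean $u_\Theta(z)$ and covariance $G_\Theta$. Hence
\begin{equation}
E(\epsilon^\T\epsilon\mid z)=\TrS G_\Theta+u_\Theta(z)^\T u_\Theta(z),\qquad\Theta=\Sigma^{-1}.
\label{conditional}
\end{equation}

We also use Eq.\ (\ref{Guq}) at $\Theta=W^{-1}$. Let $Q$ be the compression of $\bm W$ to $L^\perp$. Since $u_{W^{-1}}(z)W^{-1}\in L^\perp$,
\begin{equation}
u_{W^{-1}}(z)W^{-1}=Q^{-1}z,\qquad q_{W^{-1}}(z)=\langle z,Q^{-1}z\rangle.
\label{Q}
\end{equation}
Comparing $r$ with the competitor $u_{W^{-1}}(z)$ and using the arithmetic-geometric mean inequality, we get
\begin{equation}
1+|rW^{-1/2}|^2\le\Det S/\Det W\le\{1+q_{W^{-1}}(z)/p\}^p.
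\label{minimal}
\end{equation}

\subsection{Inversion of the Wishart transform}
\label{A2}

Let $n\ge p+2$ and $\psi(W)=(\Det W)^{(n-p-1)/2}$. The density of $W$ is proportional to $\psi(W)e^{-\Tr\Sigma^{-1}W/2}$. For a tensor $f$ with $2l$ indices in $\{1,\ldots,p\}$, let $\Lambda\star f$ be the result of applying the matrix $\Lambda$ to every index. Thus $\Lambda\star f=f$ for $l=0$ and $\Lambda\star f=\Lambda f\Lambda^\T$ for $l=1$. The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ extend entrywise to tensors. Finally, let $t(A,W)=\|A^{-1/2}W^{-1}A^{-1/2}\|$. This is the least $t$ with $W^{-1}\preceq tA$, so it is non-increasing in $A$.

\begin{lemma}
\label{inversion}
Let $f$ be a real Borel tensor function on $\bP$ with
\begin{equation}
\int_\bP|f|^2\psi^2e^{-\Tr AW}dW<\infty\qquad\mbox{for all }A\in\bP.
\label{square}
\end{equation}
Let $\mu$ be a holomorphic tensor function of the same order on $\bP+i\bS$, real on $\bP$, with $|A^{1/2}\star\mu(A+i\Xi)|\le\alpha(A)$ for all $A$ and $\Xi$, where $\alpha$ is bounded. Put
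\begin{align}
\Phi(\Theta)&=\Big\langle\mu(\Theta),\int_\bP f(V)\psi(V)e^{-\Tr\Theta V/2}dV\Big\rangle,\nonumber\\
\mathcal{U}[\mu,f](W)&=\frac{1}{(4\pi)^\nu\psi(W)}\lim_{s\downarrow0}\int_\bS e^{-s|\Xi|^2+\Tr(I+i\Xi)W/2}\,\Phi(I+i\Xi)\,d\Xi.
\label{U}
\end{align}
The limit exists almost everywhere, and we set it to zero elsewhere. The function $g=\mathcal{U}[\mu,f]$ is real and has the following properties.

(a) For all $A\in\bP$,
\begin{equation}
\int_\bP g^2\psi^2e^{-\Tr AW}dW\le\alpha(A)^2\int_\bP|A^{-1/2}\star f|^2\psi^2e^{-\Tr AW}dW.
\label{plancherel}
\end{equation}

(b) For all $\Sigma$, $g(W)$ is integrable and $Eg(W)=\langle\mu(\Sigma^{-1}),Ef(W)\rangle$.

(c) Let $k$ be a positive integer and $n\ge p+4k$. If $\alpha(A)|A^{-1/2}\star f(W)|\le c\,t(A,W)^k$ for all $A$ and almost all $W$, then $\{Eg(W)^2\}^{1/2}\le C_{p,k}\,c\,n^{-k}$ for all $\Sigma$.
\end{lemma}

\noindent{\em Proof.}
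We use the Paley-Wiener theorem for the self-dual cone $\bP$ (Ref.\ \cite{stein71}, Chap.\ III, Theorem 3.1). It states that a holomorphic function $\Psi$ on $\bP+i\bS$ with $\sup_{A\in\bP}\int|\Psi(A+i\Xi)|^2d\Xi<\infty$ is the Laplace transform of a function in $L^2(\bP)$.

By Eq.\ (\ref{square}) and the Cauchy-Schwarz inequality, the integral in $\Phi$ converges absolutely, and $\Phi$ is holomorphic. Since $\langle\mu,f\rangle=\langle A^{1/2}\star\mu,A^{-1/2}\star f\rangle$, Plancherel's theorem bounds $(4\pi)^{-\nu}\int|\Phi(A+i\Xi)|^2d\Xi$ by the right-hand side of Eq.\ (\ref{plancherel}). For any $A_0\in\bP$, this bound is uniform over $A\succ A_0$. The Paley-Wiener theorem, applied to $\Phi(A_0+\cdot)$, gives a function $\gamma$ on $\bP$ with $\gamma e^{-\Tr A_0W/2}\in L^2$ and
\begin{equation}
\Phi(\Theta)=\int_\bP\gamma(W)e^{-\Tr\Theta W/2}dW,\qquad{\rm Re}\,\Theta\succ A_0.
\label{laplace}
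\end{equation}
By uniqueness of Fourier transforms, $\gamma$ does not depend on $A_0$, so Eq.\ (\ref{laplace}) holds on all of $\bP+i\bS$.

The integral in Eq.\ (\ref{U}) is real, because $\Phi(\bar\Theta)=\overline{\Phi(\Theta)}$. Divided by $(4\pi)^\nu e^{\Tr W/2}$, it is the convolution of $\gamma e^{-\Tr W/2}$ with a Gaussian approximate identity, which converges at every Lebesgue point. Hence $g\psi=\gamma$ almost everywhere, and Plancherel's theorem gives (a). Equation (\ref{plancherel}) at $A=\Sigma^{-1}/2$ and the Cauchy-Schwarz inequality show that $g(W)$ is integrable. Equation (\ref{laplace}) at $\Theta=\Sigma^{-1}$ then gives (b).

For (c), note that $1/\psi(W)$ is a constant multiple of $\int e^{-\Tr\eta^\T\eta W}d\eta$, where $\eta$ ranges over the $(n-p-1)\times p$ matrices. Apply Eq.\ (\ref{plancherel}) with $A=\Sigma^{-1}/2+\eta^\T\eta$, use $t(A,W)\le t(\Sigma^{-1}/2,W)\le2\Tr\Sigma W^{-1}$, and integrate over $\eta$. The result is
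\[
Eg(W)^2\le c^2E(2\Tr\Sigma W^{-1})^{2k}.
\]
The trace is a sum of $p$ inverse $\chi^2_{n-p+1}$ variables. Each has $2k$-th moment $\prod_{i=1}^{2k}(n-p+1-2i)^{-1}$, and (c) follows from Minkowski's inequality. \hfill$\Box$

\subsection{Rescaling the residuals}
\label{A3}

Let $d\ge1$. The functions in Eq.\ (\ref{Guq}) extend holomorphically to $\Theta=A+i\Xi\in\bP+i\bS$, because $X^\T\bm\Theta X$ has a positive definite real part. For any real symmetric $V$ we have $\|(I+iV)^{-1}\|\le1$. Choosing the basis $X$ so that $X^\T\bm AX=I$, we obtain
\begin{equation}
\|A^{1/2}\Theta^{-1}A^{1/2}\|\le1,\qquad\|\bm A^{1/2}G_\Theta\bm A^{1/2}\|\le1,\qquad\|A^{1/2}(\TrS G_\Theta)A^{1/2}\|\le m.
\label{resolvent}
\end{equation}
The remaining quantity in Eq.\ (\ref{conditional}), $u=u_\Theta(z)$, is in general unbounded in $\Xi$, so Lemma \ref{inversion} cannot be applied to it. It is, however, controlled by the real part of $q_\Theta$. Indeed, $u\Theta$ pairs to zero with the complexification of $L$, which contains $\bar u-u$. Hence $q_\Theta(z)=\langle\bar u,u\Theta\rangle$. Since $\langle\bar u,u\Xi\rangle$ is real and ${\rm Re}\,u\in z+L$,
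\begin{equation}
{\rm Re}\,q_\Theta(z)=|u_\Theta(z)A^{1/2}|^2\ge q_A(z).
\label{key}
\end{equation}

We exploit this by borrowing a small power of the density of $z$. With $\lambda=(1+1/d)^{1/2}$, a change of variables gives, for integrable $h(z)$,
\begin{equation}
Eh(z)=E\{\mu_0(\Sigma^{-1},z)h(\lambda z)\},\qquad\mu_0(\Theta,z)=\lambda^de^{-q_\Theta(z)/(2d)}.
\label{rescale}
\end{equation}
Define also
\begin{equation}
\mu_1(\Theta,z)=\mu_0(\Theta,z)\{N\Theta^{-1}+\TrS G_\Theta+\lambda^2u_\Theta(z)^\T u_\Theta(z)\}.
\end{equation}
We have $\lambda^d\le2$, $\lambda^2\le2$, $d\le Np$ and $xe^{-x/(4d)}\le4d$ for $x\ge0$. Equations (\ref{resolvent}) and (\ref{key}) therefore give, for all $\Xi$,
\begin{equation}
|\mu_0(A+i\Xi,z)|\le2e^{-q_A(z)/(4d)},\qquad|A^{1/2}\star\mu_1(A+i\Xi,z)|\le C_pNe^{-q_A(z)/(4d)}.
\label{mubounds}
\end{equation}
Both $\mu_0$ and $\mu_1$ are thus admissible in Lemma \ref{inversion}.

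\begin{lemma}
\label{rough}
Let $R(z,W)$ be a Borel $p\times p$ matrix function such that, for each $A\in\bP$, the integral $\int_\bP|R(z,W)|^2\psi^2e^{-\Tr AW}dW$ is bounded by a polynomial in $|z|$. Put $R^\circ(z,W)=\Tr R(z,W)W$ and
\begin{equation}
g_R(z,W)=\mathcal{U}[\mu_1(\cdot,z),R(\lambda z,\cdot)](W)+\mathcal{U}[\mu_0(\cdot,z),R^\circ(\lambda z,\cdot)](W).
\label{gR}
\end{equation}
Then $g_R$ is an integrable statistic and $Eg_R=E\Tr RH$ for all $\Sigma$.
\end{lemma}

\noindent{\em Proof.}
The function $R^\circ$ satisfies the same hypothesis as $R$, since a power of $|W|$ can be absorbed in the exponential. Equation (\ref{U}) shows that $g_R$ is jointly Borel and does not involve $\Sigma$. By Eqs.\ (\ref{plancherel}) and (\ref{mubounds}) and the Cauchy-Schwarz inequality, the expectations over $W$ of $|g_R|$, $|R|$ and $|R^\circ|$ grow at most polynomially in $|z|$. All expectations below thus converge absolutely. Applying Lemma \ref{inversion}(b) for each $z$, we get
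\[
Eg_R=E\big\{\langle\mu_1(\Sigma^{-1},z),R(\lambda z,W)\rangle+\mu_0(\Sigma^{-1},z)R^\circ(\lambda z,W)\big\}.
\]
Because $u_\Theta$ is linear in $z$, Eqs.\ (\ref{rescale}) and (\ref{conditional}) identify this with $E\Tr RH$. \hfill$\Box$

\subsection{Samples with $N\ge M_c+p+2$}
\label{A4}

Take $m=M_c$, so that $L_1+\cdots+L_p=\bR^m$, and put $R=S^{-1}-W^{-1}$. We claim that
\begin{equation}
\hat c=\frac{Np(2M_c+p+1)}{N-M_c-p-1}-2K-p(p+1)+Ng_R(z,W)
\label{chat}
\end{equation}
satisfies Eq.\ (\ref{unbiased}). If $d=0$, then $R=0$, we put $g_R=0$, and the claim is Eq.\ (\ref{full}). If $d\ge1$, which forces $p\ge2$, it follows from Eqs.\ (\ref{omega}) and (\ref{full}) once the hypothesis of Lemma \ref{rough} is verified. In this subsection and the next, constants $C'$ may depend on the design.

Let $\ell_1\le\cdots\le\ell_p$ be the eigenvalues of $W$, let $v$ be a unit eigenvector for $\ell_1$, and put $v_*=\min_j|v_j|$. The bound $\|R\|\le1/\ell_1$ suffices for $n\ge p+3$. To reach $n=p+2$ we need a second bound. With $y=rS^{-1}\in L^\perp$, Woodbury's identity reads
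\[
-R=y^\T(I+rW^{-1}r^\T)y.
\]
Moreover, $\langle y,yW\rangle\le\Tr rS^{-1}r^\T\le p$, so $|y|^2\le p\|Q^{-1}\|$. Together with Eqs.\ (\ref{Q}) and (\ref{minimal}), this gives
\begin{equation}
\|R\|\le p\|Q^{-1}\|(1+|z|^2\|Q^{-1}\|)^p.
\label{second}
\end{equation}

To bound $Q^{-1}$, write an arbitrary $y\in L^\perp$ as $xv^\T+y'$ with $y'v=0$. Let $P_j$ be the orthogonal projector onto $L_j$. The $j$-th column of $y$ is orthogonal to $L_j$, so $v_jP_jx=-P_jy'_j$. As $\sum_jP_j$ is positive definite, $|x|\le C'|y'|/v_*$. Since $\langle y,yW\rangle\ge\ell_2|y'|^2$, it follows that
\[
\|Q^{-1}\|\le C'\chi,\qquad\chi=1+(\ell_2v_*^2)^{-1}.
\]
Let $\theta=1/(4p+4)$. Raising $\|R\|\le1/\ell_1$ to the power $2-\theta$ and Eq.\ (\ref{second}) to the power $\theta$, we find
\[
|R|^2\le C'(1+|z|^2)\,\ell_1^{\theta-2}\chi^{1/4}.
\]
In spectral coordinates, $dW$ is proportional to $\prod_{i<j}(\ell_j-\ell_i)\,d\ell$ times the Haar measure of the eigenvectors, under which $v_*^{-1/2}$ is integrable. The weight $\psi^2=\prod_j\ell_j^{n-p-1}$ contains the factor $\ell_1\ell_2$, and $\ell_1^{\theta-1}$ is integrable at zero. The integral in Lemma \ref{rough} is therefore at most a constant times $1+|z|^2$. This proves Theorem \ref{exact}(a).

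\subsection{Samples with $N\le M_c+p+1$}
\label{A5}

Keep $m=M_c$, and let $v$ be a unit vector with $v_*>0$. Write $zv=\sum_jx_j$ with $x_j\in L_j$ and $|x_j|\le C'|z|$. Then $r'=z-(x_1/v_1,\ldots,x_p/v_p)$ lies in $z+L$, with $r'v=0$ and $|r'|\le C'|z|/v_*$. By Hadamard's inequality,
\begin{equation}
\Det(W+r'^\T r')\le(v^\T Wv)\,\|W+r'^\T r'\|^{p-1}.
\label{hadamard}
\end{equation}

If $n<p$, the null space of $Y_2$ almost surely lies in no coordinate hyperplane, and so contains such a $v$. The determinant then vanishes and the likelihood is unbounded.

If $n=p$ or $n=p+1$, let $v$ again be the eigenvector for $\ell_1$, and consider the event
\[
|z|\le1,\qquad v_*\ge1/(2\sqrt p),\qquad\ell_1\le1/2,\qquad1\le\ell_j\le2\quad(j\ge2).
\]
There Eq.\ (\ref{hadamard}) gives $\Det S\le C'\ell_1$. Since $S\succeq W$, all eigenvalues of $S$ except the smallest are at least one. Hence $\Tr S^{-1}\ge1/(C'\ell_1)$. In spectral coordinates, the expectation of $1/\ell_1$ over this event is at least a positive multiple of $\int_0^{1/2}\ell^{(n-p-3)/2}d\ell=\infty$. By Eq.\ (\ref{omega}), $\omega=\infty$. This proves Theorem \ref{exact}(b).

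\section{Expansion of the correction}
\label{AppB}

This Appendix proves Theorem \ref{expansion}. We take $m=M$, so that $N\le2n$ and $n\ge p+4(J+2)$. We split $S^{-1}$ into a polynomial in $z$ and a remainder, and estimate the contribution of each to $\omega$ without bias. We repeatedly use the change of response coordinates
\begin{equation}
(L,\ \epsilon,\ W,\ \Sigma)\mapsto(L\Lambda,\ \epsilon\Lambda,\ \Lambda^\T W\Lambda,\ \Lambda^\T\Sigma\Lambda),
\label{change}
\end{equation}
with $\Lambda$ invertible. It maps the coset $z+L$ to $(z+L)\Lambda$, $r$ to $r\Lambda$ and $S$ to $\Lambda^\T S\Lambda$. It leaves $\beta(\Sigma)$ unchanged, because it conjugates $\cA$ by an orthogonal matrix acting on the response index.

\subsection{The remainder}
\label{B1}

Put $\Gamma=S^{-1}$, $u=u_{W^{-1}}(z)$, $q=q_{W^{-1}}(z)$ and $P=G_{W^{-1}}\bm W^{-1}$. The operator $P$ projects onto $L$, and $u=(I-P)r=(I-P)\epsilon$. Equation (\ref{score}) says that $P(r\Gamma W)=0$. Since $\Gamma W=I-\Gamma r^\T r$,
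\begin{equation}
r=u+P(r\Gamma r^\T r),\qquad\Gamma=W^{-1}-W^{-1}r^\T r\Gamma.
\label{fixed}
\end{equation}
Define $r_0=u$, $\Gamma_0=W^{-1}$ and, for $j\ge1$,
\begin{equation}
r_j=P\sum_{a+b+c+e=j-1}r_a\Gamma_br_c^\T r_e,\qquad\Gamma_j=-W^{-1}\sum_{a+b+c=j-1}r_a^\T r_b\Gamma_c.
\label{recursion}
\end{equation}
These are homogeneous polynomials in $u$ of degrees $2j+1$ and $2j$. We claim that
\begin{equation}
R=S^{-1}-\sum_{j=0}^J\Gamma_j\qquad\mbox{satisfies}\qquad|W^{1/2}RW^{1/2}|\le Cq^{J+1}.
\label{remainder}
\end{equation}

By Eq.\ (\ref{change}) we may assume $W=I$. Then $\|P\|\le1$, $|u|^2=q$ and $|\Gamma|\le\sqrt p$. The Frobenius norm is submultiplicative, so $|r_j|\le Cq^{j+1/2}$ and $|\Gamma_j|\le Cq^j$. This proves the claim for $q>1$. For $q\le1$, Eq.\ (\ref{minimal}) gives $|r|^2\le e^q-1\le2q$. Thus the bounds
\[
\Big|r-\sum_{a<j}r_a\Big|\le Cq^{j+1/2},\qquad\Big|\Gamma-\sum_{a<j}\Gamma_a\Big|\le Cq^j
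\]
hold for $j=0$. If they hold for $j$, substitute the truncated sums in the right-hand sides of Eq.\ (\ref{fixed}). The errors of substitution, and the products whose indices sum to $j$ or more, are $O(q^{j+3/2})$ in the first equation and $O(q^{j+1})$ in the second. The other products are those of Eq.\ (\ref{recursion}). The bounds therefore hold for $j+1$, and Eq.\ (\ref{remainder}) follows by induction.

If $d=0$, then $R=0$ and we put $g_R=0$. Otherwise, $|R|\le C|z|^{2J+2}\|W^{-1}\|^{J+2}$ and $n-p-1\ge2(J+2)$, so Lemma \ref{rough} applies. With $t=t(A,W)$ we have $q_{W^{-1}}(z)\le t\,q_A(z)$, and Eq.\ (\ref{remainder}) gives
\[
|A^{-1/2}\star R(\lambda z,W)|\le Ct^{J+2}q_A(z)^{J+1},\qquad|R^\circ(\lambda z,W)|\le Ct^{J+1}q_A(z)^{J+1}.
\]
Take for $\alpha(A)$ the right-hand sides of Eq.\ (\ref{mubounds}), and use $x^{J+1}e^{-x/(4d)}\le Cd^{J+1}$. Lemma \ref{inversion}(c) yields, for every fixed $z$,
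\begin{equation}
N\{E(g_R^2\mid z)\}^{1/2}\le CNd^{J+1}(Nn^{-J-2}+n^{-J-1})\le Cm^{J+1}N^{-J}.
\label{gRbound}
\end{equation}

\subsection{The polynomial part}
\label{B2}

By a {\em kernel of degree $l$ and weight $a$} we mean a family of functions $F(W,\Sigma)$ on $\bP\times\bS$, one for each $m$ and $L$ and not depending on $N$, with three properties.
\begin{enumerate}
\item $F$ is a homogeneous polynomial of degree $l$ in $\Sigma$, whose coefficients are rational in $W$ without poles on $\bP$.
\item $F$ is invariant under Eq.\ (\ref{change}).
\item At $W=I$, each coefficient and each of its derivatives is $O(m^a)$, uniformly in $m$ and $L$.
\end{enumerate}
Write $F=\langle f(W),\Sigma^{\otimes l}\rangle$ with the symmetrized coefficient tensor $f$. Properties 2 and 3 give $|W^{1/2}\star f(W)|\le Cm^a$, and hence
\begin{equation}
|A^{-1/2}\star f(W)|\le Cm^at(A,W)^l.
\label{kernelbound}
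\end{equation}
In the same way, the first derivatives of $f$ are $O(m^a\|W^{-1}\|^{l+1})$. A {\em term of type $(l,i)$} is an expression $N^{l-i}F$, where $F$ is a kernel of degree $l$ and weight $i+1$.

The conditional expectation $N\,E(\Tr\Gamma_jH\mid W)$ is the sum of
\begin{equation}
N^2E(\Tr\Gamma_j\Sigma\mid W),\qquad N\,E(\Tr\Gamma_j\epsilon^\T\epsilon\mid W),\qquad N\,E(\Tr\Gamma_jW\mid W).
\label{terms}
\end{equation}
These are terms of types $(j+1,j-1)$, $(j+1,j)$ and $(j,j-1)$. Indeed, property 1 follows from Wick's formula and property 2 from Eq.\ (\ref{recursion}). For property 3, take $X$ orthonormal. The derivatives of $W^{-1}$ and $P$ at $W=I$ then have operator norms bounded independently of $m$ and $L$, so each derivative of $\Gamma_j$ is $O(|\epsilon|^{2j})$. For $0\prec\Sigma\prec I$ we have $E|\epsilon|^{2j}\le Cm^j$. A bound for a polynomial of fixed degree on this open set of $\Sigma$'s bounds its coefficients.

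Let $F$ be a kernel of degree $l\ge1$ and weight $a$. Put $h=l^{-1}\nabla_\Sigma F$, so that $\Tr\Sigma h=F$, and let $\partial_{bi}$ be the entries of $\nabla_W$, both gradients being taken in $\bS$. Gaussian integration by parts in the entries of $Y_2$ gives the Stein-Haff identity in the form
\[
E\Tr Wh=n\,E\Tr\Sigma h+2E\sum_{b,c,i,j}\Sigma_{ij}W_{cb}\,\partial_{bi}h_{cj}.
\]
This is legitimate because the matrices $Y_2$ of deficient rank have codimension at least two, and all integrands are integrable by the bounds on $f$ and its derivatives, as long as $l\le J+1$. Since $N=n+m$,
\begin{equation}
N\,EF=EF^\flat+EF^\sharp,\qquad F^\flat=\Tr Wh,\qquad F^\sharp=mF-2\sum_{b,c,i,j}\Sigma_{ij}W_{cb}\,\partial_{bi}h_{cj}.
\label{haff}
\end{equation}
Both new functions are invariant, because every index of $W$ or $\Sigma$ is contracted with an index of a gradient. Thus $F^\flat$ is a kernel of degree $l-1$ and weight $a$, and $F^\sharp$ is one of degree $l$ and weight $a+1$. A term of type $(l,i)$ can therefore be replaced, with no change in expectation, by the sum of a term of type $(l-1,i)$ and one of type $(l,i+1)$.

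Start from the terms (\ref{terms}) for $0\le j\le J$, and make this replacement whenever $l\ge1$ and $i<J$. The process stops after a number of steps depending only on $J$. For $-1\le i<J$, let $N^{-i}\beta_i(W)$ be the sum of the resulting terms of type $(0,i)$. Then $\beta_i$ is rational, homogeneous of degree zero and bounded by $Cm^{i+1}$. The only initial terms with $i=-1$ are $N^2\Tr W^{-1}\Sigma$ and $Np$, so $N\beta_{-1}=2Np$, which cancels the constant in Eq.\ (\ref{omega}).

All other terms are of type $(l,J)$. Those with $l=0$ are statistics bounded by $Cm^{J+1}N^{-J}$. A term $N^{l-J}F$ with $l\ge1$ has the same expectation as the statistic $N^{l-J}\mathcal{U}[\mu,f]$, where $\mu(\Theta)=(\Theta^{-1})^{\otimes l}$. Here Lemma \ref{inversion} applies with $\alpha=p^{l/2}$, by Eqs.\ (\ref{resolvent}) and (\ref{kernelbound}). Its part (c) bounds the root mean square of this statistic by $Cm^{J+1}N^{-J}$. Let $\zeta$ be the sum of all these statistics and $Ng_R$. With Eq.\ (\ref{gRbound}), we have shown that
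\begin{equation}
\omega=E\Big\{\sum_{i=0}^{J-1}N^{-i}\beta_i(W)+\zeta(z,W)\Big\},\qquad\sup_z\{E(\zeta^2\mid z)\}^{1/2}\le Cm^{J+1}N^{-J}.
\label{series}
\end{equation}

In the next subsection we find $\beta_0=2K+p(p+1)$ and $\beta_1=\beta$. It follows that
\begin{equation}
\hat c=\sum_{i=1}^{J-1}N^{-i}\beta_i(W)+\zeta(z,W)
\label{chatJ}
\end{equation}
satisfies Eq.\ (\ref{unbiased}). If $B_0$ violates the restrictions, the law of $z$ changes. However, since $m=M$, $W$ is still a central Wishart matrix independent of $z$. The bound in Eq.\ (\ref{series}) is uniform in $z$, so Eq.\ (\ref{L2}) holds for every $B_0$.

\subsection{The first two coefficients}
\label{B3}

Fix $m$ and $L$, take $\Sigma=I$ and let $N\to\infty$. Put $\delta=W/n-I$. A kernel of degree $l$ satisfies $n^lF(W,I)=F(I+\delta,I)$. The second moment of this quantity is bounded, and $E|\delta|^k=O(n^{-k/2})$ for every $k$. The event $|\delta|>1/2$ is thus negligible to every order, and expectations of kernels may be computed from Taylor's formula in $\delta$.

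Here $\cA$ is the orthogonal projector onto $L$. Put $\cA^\perp=I-\cA$ and
\[
D=\TrS\cA^\perp=mI-\TrS\cA,\qquad\tau=\Tr\cA^\perp(\cA^\perp)^\TS+\Tr(\TrR\cA^\perp)^2.
\]
Wick's formula gives $nE\Tr(\cA^\perp\bm\delta)^2=\tau$ and $E\Tr(z^\T z)^2=\Tr D^2+\tau$. By Eq.\ (\ref{Q}), $\Gamma_1=-(Q^{-1}z)^\T(Q^{-1}z)$, where $Q/n$ is the compression of $I+\bm\delta$. Also, $E(\epsilon^\T\epsilon\mid z)=z^\T z+mI-D$ and $\Tr D=d$. Up to errors $o(N^{-2})$, we obtain
\begin{align*}
N\,E\Tr\Gamma_1&=-N\,E\Tr Q^{-2}=-Nn^{-2}(d+3\tau/n),\\
E\Tr\Gamma_1W&=-E\Tr Q^{-1}=-n^{-1}(d+\tau/n),\\
E\Tr\Gamma_1\epsilon^\T\epsilon&=-n^{-2}E\Tr z^\T z\,\epsilon^\T\epsilon=-n^{-2}(md+\tau).
\end{align*}
At $W=I$ we have $\Gamma_2=(z^\T z)^2-z^\T r_1-r_1^\T z$ with $r_1\in L$, so $\Tr\Gamma_2=\Tr(z^\T z)^2$. Therefore
\[
E\Tr\Gamma_2H=2n^{-2}(\Tr D^2+\tau)+o(N^{-2}).
\]
By Eq.\ (\ref{remainder}) with $J=2$, the rest of $S^{-1}$ contributes $O(N^{-3})$ to $E\Tr S^{-1}H$. With Eq.\ (\ref{full}),
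\[
\omega=\frac{Np(2m+p+1)}{n-p-1}-\frac{N(N+n)d}{n^2}+\frac{2\Tr D^2-md-3\tau}{N}+o(N^{-1}).
\]
The constant term is $p(2m+p+1)-2d=2K+p(p+1)$, and the coefficient of $N^{-1}$ is
\[
p(2m+p+1)(m+p+1)-4md+2\Tr D^2-3\tau.
\]
Insert $d=mp-K$ and
\[
\Tr D^2=m^2p-2mK+\Tr(\TrS\cA)^2,\qquad\tau=(mp-2K)(p+1)+\Tr\cA\cA^\TS+\Tr(\TrR\cA)^2.
\]
All terms containing $m$ cancel, and the coefficient becomes $\beta(I)$ of Eq.\ (\ref{beta}), in agreement with Ref.\ \cite{velsen09}.

Now compare with Eq.\ (\ref{series}), where $E\beta_i(W)\to\beta_i(I)$. First, $\beta_0(I)=2K+p(p+1)$ for every $L$, so by invariance $\beta_0$ is this constant. Next, $\beta_1(I)=\beta(I)$ for every $L$, so $\beta_1=\beta$. This completes the proof of Theorem \ref{expansion}(a).

\subsection{The standard deviation}
\label{B4}

By Eq.\ (\ref{L2}) and the bounds on the $\beta_i$, the root mean square of $\hat c-\beta(W)/N$ is at most $Cm^3N^{-2}$. Use Eq.\ (\ref{change}) to make the true $\Sigma$ equal to $I$. As $\beta$ is a kernel of degree zero and weight two, $b=\nabla\beta(I)$ satisfies $|b|\le Cm^2$, and
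\[
|\beta(I+\delta)-\beta(I)-\langle b,\delta\rangle|\le Cm^2|\delta|^2.
\]
This is Taylor's formula for $|\delta|\le1/2$, and follows from $|\beta|\le Cm^2$ otherwise. Taking expectations proves Eq.\ (\ref{uniform}).

The difference between $\delta$ and $\mathcal{E}^\T\mathcal{E}/N-I$ is $(m/N)\delta-(\epsilon^\T\epsilon-mI)/N$, whose root mean square is at most $C\sqrt m/N$. Consequently,
\[
\hat c=\beta(I)/N+s+s',\qquad s=N^{-2}\langle b,\mathcal{E}^\T\mathcal{E}-NI\rangle,\qquad\{E(s'^2)\}^{1/2}\le Cm^3N^{-2}.
\]
Since $\sd(s)\le Cm^2N^{-3/2}$, the first bound in Eq.\ (\ref{sd}) follows.

The second is the Cram\'er-Rao argument. For fixed $B_0$, the laws of $Y$ form an exponential family with natural statistic $\mathcal{E}^\T\mathcal{E}$. Differentiating $E(\tilde c-\hat c)=0$ with respect to $\Sigma^{-1}$ gives $E\{(\tilde c-\hat c)s\}=0$. We may assume that $\sd(\tilde c)$ is finite, and then
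\[
\sd(\tilde c)\sd(s)\ge{\rm Cov}(\hat c,s)\ge\sd(s)\{\sd(s)-\sd(s')\}.
\]
Hence $\sd(s)\le\sd(\tilde c)+\sd(s')$, and so $\sd(\hat c)\le\sd(\tilde c)+2\sd(s')$. This proves Theorem \ref{expansion}(b).

\section{Proof of Eq.\ (\ref{ineq})}
\label{AppC}

Number the responses so that $k_1\ge\cdots\ge k_p$. In the coordinates of Sec.\ \ref{A1}, $\cA$ projects onto $L'=L\Omega^{-1/2}$. For any orthogonal projector $\Pi$,
\begin{equation}
\Tr\cA\Pi\ge\dim(L'\cap{\rm ran}\,\Pi),
\label{intersection}
\end{equation}
with equality only if $L'=(L'\cap{\rm ran}\,\Pi)\oplus(L'\cap\ker\Pi)$. To see this, extend an orthonormal basis of $L'\cap{\rm ran}\,\Pi$ to one of $L'$. We also use two standard facts \cite{marshall11}. The sum of the $i$ largest eigenvalues of a symmetric matrix is the maximum of its trace over $i$-dimensional subspaces. If one decreasing vector majorizes another, its sum of squares is at least as large, and is strictly larger unless the vectors are equal.

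First, let $\Pi$ project every row of an $m\times p$ matrix onto the span of the first $i$ rows of $\Omega^{-1/2}$. The intersection in Eq.\ (\ref{intersection}) has dimension $k_1+\cdots+k_i$. The eigenvalues of $\TrS\cA$, which sum to $K$, therefore majorize $(k_1,\ldots,k_p)$, and
\begin{equation}
\Tr(\TrS\cA)^2\ge\sum_jk_j^2=K^2/p+\sum_j(k_j-K/p)^2.
\label{C1}
\end{equation}

Second, as observed in Ref.\ \cite{velsen09}, partial transposition preserves the Frobenius norm, so
\begin{equation}
\Tr\cA\cA^\TS\le|\cA|^2=K.
\label{C2}
\end{equation}

Third, let $t_1\ge\cdots\ge t_m$ be the eigenvalues of $\TrR\cA$, and let $V_i$ be the span of the first $i$ vectors of a corresponding orthonormal eigenbasis. Let $\Pi$ project every column onto $V_i^\perp$. By Eq.\ (\ref{intersection}),
\begin{equation}
K-(t_1+\cdots+t_i)\ge\sum_j\dim(L_j\cap V_i^\perp)\ge\sum_j\max(k_j-i,0).
\label{chain}
\end{equation}
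With $\kappa_a=|\{j:k_j\ge a\}|$, this says that $(\kappa_1,\ldots,\kappa_m)$ majorizes $(t_1,\ldots,t_m)$. Hence
\begin{equation}
\Tr(\TrR\cA)^2\le\sum_a\kappa_a^2=\sum_{i,j}\min(k_i,k_j)=pK-\sum_{i<j}|k_i-k_j|.
\label{C3}
\end{equation}
Inserting Eqs.\ (\ref{C1}), (\ref{C2}) and (\ref{C3}) in Eq.\ (\ref{beta}) gives Eq.\ (\ref{ineq}).

Suppose that equality holds for some $\Omega$. Then $t_a=\kappa_a$ for all $a$, and both steps of Eq.\ (\ref{chain}) are equalities for all $i$. The first equality gives $L_j=(L_j\cap V_i^\perp)\oplus(L_j\cap V_i)$. For $i=k_j$, the second gives $L_j\cap V_i^\perp=\{0\}$. Thus $L_j=V_{k_j}$ for every $j$. Since $Z$ has full column rank, the model is nested.

Conversely, in a nested model $L\Lambda=L$ for every invertible lower triangular $\Lambda$. Choosing $\Lambda^\T\Omega\Lambda=I$ in Eq.\ (\ref{change}) shows that $\beta(\Omega)=\beta(I)$. At $\Omega=I$, $\cA$ is block diagonal, and its blocks are the projectors $P_j$, with $\Tr P_iP_j=\min(k_i,k_j)$. Equations (\ref{C1}), (\ref{C2}) and (\ref{C3}) are then equalities, which proves Theorem \ref{sharp}.

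\end{document}
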